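# Monotone Up-Concave Finite Sums from Finite-Precision Values: High-Accuracy Complexity between $Nd^{9/5}$ and $Nd^{13/7}$, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many function values are needed to reach $(1-e^{-1})\mathrm{OPT}-\epsilon$ when maximizing an average of $N$ Lipschitz functions over a convex subset of $[0,1]^d$. Only the average is assumed to be monotone, non-negative and up-concave, and queries and answers have $B$ binary digits. We first prove that $Nd^{13/7}\,\mathrm{polylog}(d/\epsilon)$ queries suffice once $B$ exceeds a constant multiple of $\ln(d/\epsilon)$. The optimal approximation ratio is therefore reached with polynomially fewer values than the $\Omega(Nd^2)$ that we show are needed to maximize a concave average to high accuracy. This bound counts queries only and does not give an efficient algorithm. We then prove that success with probability $2/3$ requires $\Omega(Nd^{9/5}/(B\ln^6d))$ queries when $\epsilon\le 1/(BN^2d^6)$. The factor $N$ comes from a general reduction, which shows that at finite precision and high accuracy, variance reduction cannot help when the components are merely Lipschitz. The gap between the exponents $9/5$ and $13/7$ remains open.

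**Keywords:** up-concave maximization, DR-submodular optimization, zeroth-order oracle, finite sums, oracle complexity

## 1. Introduction

Up-concave functions are concave along non-negative directions. They include concave functions, DR-submodular functions, and the pointwise minima that appear in robust submodular optimization. Lian et al. (2024) studied the non-smooth finite-sum problem

$$\max_{x\in\mathcal X}\ f(x):=\frac1N\sum_{i=1}^N f_i(x) \tag{1}$$

when only values of the components can be observed. We consider the same problem after rescaling. The set $\mathcal X\subseteq[0,1]^d$ is known, compact and convex. Each $f_i:[0,1]^d\to\mathbb R$ is $1$-Lipschitz. The average $f$ takes values in $[0,1]$ and is non-decreasing and up-concave.

A *$B$-bit query* consists of an index $i$ and a point $x$ of the grid $\mathcal G_B=2^{-B}\mathbb Z^d\cap[0,1]^d$, which need not be feasible. The answer is $f_i(x)$ rounded down to a multiple of $2^{-B}$. Put $\alpha=1-e^{-1}$. An algorithm must return $x_{\rm out}\in\mathcal X$ with

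$$\mathbb P\big(f(x_{\rm out})\ge\alpha\,\mathrm{OPT}-\epsilon\big)\ge 2/3. \tag{2}$$

Let $Q(N,d,\epsilon,B)$ be the smallest query budget with which a randomized algorithm achieves (2), in the worst case over $\mathcal X$ and the components. No constant larger than $\alpha$ is attainable with polynomially many queries (Vondrák, 2013).

Lian et al. (2024) combine smoothing with variance reduction and use $\mathcal O(N^{2/3}d^{3/2}\epsilon^{-3})$ values. Two questions remain. What does the ratio $\alpha$ cost once $\epsilon$ is allowed to enter only through its logarithm? Does the finite-sum structure help in that regime? Concave maximization suggests a cost of $d^2$ for one function, since a cutting-plane method makes about $d$ cuts and spends about $d$ values on each. We show that the true exponent lies strictly between $1$ and $2$, and that the finite-sum structure does not help.

Both bounds on the exponent come from one term. For $g=\nabla f(z)$, monotonicity and up-concavity give

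$$f(y)\le f(y\vee z)\le f(z)+\langle g,y\rangle-\langle g,y\wedge z\rangle. \tag{3}$$

The usual analysis discards the *overlap* $\langle g,y\wedge z\rangle$. If the optimum $y$ overlaps substantially with the current point, then (3) has slack, and cheap noisy gradients suffice. If it does not, then $y$ is effectively sparse, and there is less to learn about it. The upper bound balances these effects. The lower bound constructs instances on which both are weak.

### 1.1 Contributions

- **A subquadratic upper bound.** We prove $Q(N,d,\epsilon,B)\le Nd^{13/7}\,\mathrm{polylog}(d/\epsilon)$ for $B\ge C\ln(2d/\epsilon)$, where $C$ is an absolute constant (Theorem 10). No smoothness is assumed. The algorithm is obtained from the minimax theorem, and we make no claim about its running time.

- **A superlinear lower bound for the ratio $1-e^{-1}$.** For $N=1$, large $d$ and $\epsilon\le d^{-2}$, more than $d^{9/5}/(B\ln^6d)$ queries are necessary on some polytope (Theorem 14).

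- **Variance reduction does not help at high accuracy.** An algorithm that makes $Q$ finite-precision queries to $N$ arbitrary Lipschitz components can be simulated with $20Q/N$ queries to a single function, at a polynomial loss in accuracy (Theorem 15). This multiplies the preceding lower bound by $N$. It also gives $\Omega(Nd^2)$ for concave averages.

| Result | Average $f$ | Ratio | Function values | Condition |
|---|---|---|---|---|
| Lian et al. (2024) | monotone up-concave | $\alpha-\tilde{\mathcal O}(\epsilon)$ | $\mathcal O(N^{2/3}d^{3/2}\epsilon^{-3})$ | in expectation, fixed diameter |
| Theorem 10 | monotone up-concave | $\alpha$ | $\tilde{\mathcal O}(Nd^{13/7})$ | $B\ge C\ln(2d/\epsilon)$ |
| Corollary 16 | monotone up-concave | $\alpha$ | $\tilde\Omega(Nd^{9/5}/B)$ | $\epsilon\le 1/(BN^2d^6)$ |
| Corollary 17 | concave | $1$ | $\Omega(Nd^2)$ | $\epsilon\le 10^{-8}/(B^2N^2d^7)$ |

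Table 1: Zeroth-order bounds for non-smooth finite sums with additive error $\epsilon$. The last three rows hold together, for example, when $d$ is large, $\epsilon=(Nd)^{-8}$ and $B$ is a large constant multiple of $\ln(Nd)$.

### 1.2 Related Work

**Up-concave and robust maximization.** Wilder (2018) smooths a minimum of submodular objectives, and Lee et al. (2022) obtain ratio $1/2$ for non-smooth objectives. Zhang et al. (2022) reach $\alpha$ for smooth DR-submodular functions by averaging gradients along a ray. Pedramfar and Aggarwal (2024) extend this approach to up-concave functions and zeroth-order feedback. These bounds are polynomial in $1/\epsilon$, and stochastic methods of this kind can be better than ours at low accuracy. Buchbinder et al. (2025) turn the continuous greedy inequality into a separation procedure for set functions. Lemma 7 uses that idea along a different path.

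**Zeroth-order convex optimization.** Lee et al. (2018) minimize a convex function with $\tilde{\mathcal O}(d^2)$ approximate values, using finite differences at random points, as we do. Nearly quadratic or quadratic lower bounds for exact values are due to Kerger (2026), Zhang et al. (2026) and Dorn et al. (2026). Zhang et al. hide the average of many random linear forms behind their maximum, and Section 4 borrows this idea. These lower bounds concern ratio $1$ and do not apply to (2). Earlier finite-sum lower bounds treat first-order oracles with convex components (Woodworth and Srebro, 2016) or smooth components (Zhou and Gu, 2019).

**Information-theoretic tools.** Charging progress to information under a prior, and then applying minimax duality, follows Russo and Van Roy (2016), Bubeck et al. (2015) and Lattimore and Szepesvári (2019). We also use outlier removal (Dunagan and Vempala, 2004), Cauchy sketches (Indyk, 2006) and $\ell_1$ sampling (Monemizadeh and Woodruff, 2010). The lower bounds draw on symmetry gaps (Vondrák, 2013), distributed data processing inequalities (Braverman et al., 2016), soft covering (Wyner, 1975), additive secret sharing, and symmetrization over players (Phillips et al., 2012).

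### 1.3 Organization

Section 2 collects definitions, gradient estimators and the Bayesian framework. Section 3 proves the upper bound. Section 4 proves the lower bound for one function, and Section 5 extends it to finite sums. Section 6 concludes.

## 2. Preliminaries

### 2.1 Notations and Definitions

Inequalities between vectors, and the operations $\vee$ and $\wedge$, are coordinate-wise. The default norm is Euclidean, and $\|v\|_M^2=v^TMv$. We write $t_\pm=\max\{\pm t,0\}$. Entropy and mutual information are denoted by $H$ and $I$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

In Sections 2 and 3 we assume $\epsilon\le1/2$ and put $\Gamma=2d/\epsilon$ and $\Lambda=\ln\Gamma$. Tildes hide powers of $\Lambda$. A quantity is *polynomial* if it is at most $\Gamma^{\mathcal O(1)}$. It is *negligible* if it can be made smaller than any prescribed power of $1/\Gamma$ by increasing the constants in $B=\mathcal O(\Lambda)$ and in the query bounds.

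**Definition 1.** A continuous function on a box or an orthant is *up-concave* if it is concave on every segment $[x,x']$ with $x\le x'$.

**Lemma 2.** *If $F$ is non-decreasing and up-concave, and $s_1,\dots,s_p$ are non-decreasing and concave, then $F(s_1,\dots,s_p)$ is non-decreasing and up-concave.*

In particular, $x\mapsto f(x\wedge\mathbf 1)$ extends $f$ to $\mathbb R^d_+$, and we use this extension throughout. The lemmas of this section are proved in Appendix A.

### 2.2 Zeroth-order Gradient Estimation

**Lemma 3.** *Let $z$ be uniform in $z_0+[0,\zeta]^d$, where $z_0\ge0$. Then $f$ is almost surely differentiable at $z$, and for $v\ge0$ and $h>0$,*
$$\mathbb E\left|\langle\nabla f(z),v\rangle-\frac{f(z+hv)-f(z)}h\right|\le\frac{2h\|v\|\,\|v\|_1}{\zeta}.$$

Suppose that $1/\zeta$ is polynomial, and fix, independently of $z$, a polynomial list of directions of polynomial norm. Split each direction into its positive and negative parts. By Markov's inequality and a union bound, outside an event of negligible probability, every $\langle\nabla f(z),v\rangle$ on the list can be evaluated with negligible error from three values of $f$.

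**Lemma 4.** *Let $p\in\mathbb R^D$, where $D$ and $\|p\|_1$ are polynomial. There is a random polynomial list of linear forms with polynomial coefficients, independent of $p$, with the following properties outside an event of negligible probability. The values of $\tilde{\mathcal O}(1)$ forms at $p$ determine $1+\|p\|_1$ within a factor $2$. Each further $\tilde{\mathcal O}(1)$ values produce a vector $\hat p$ with $\|\hat p\|_1\le2(1+\|p\|_1)$. Given $p$ and the list, these vectors are independent with mean $p$. Negligible errors in the values cause negligible errors in these conclusions.*

We clip all estimators so that the norm bounds stated for them in Lemma 7 always hold. They will enter only through expectations of polynomially bounded statistics, in inequalities with inverse-polynomial slack. We therefore suppress negligible errors in Section 3.

### 2.3 A Bayesian Algorithm Framework

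Querying all $N$ components and rounding the average gives a *reported value* $\bar f(x)\in2^{-B}\mathbb Z$ with $|\bar f(x)-f(x)|\le2^{1-B}$. Call any such pair $(f,\bar f)$ an instance. Given a target $V$, a strategy *wins* if it queries a point within distance $2\epsilon$ of $\mathcal X$ whose reported value is at least $\alpha V-2\epsilon$.

**Lemma 5.** *Let $B\ge C\Lambda$. Suppose that for every $\mathcal X$, every $V\in(0,1]$ and every finitely supported prior on instances with $\mathrm{OPT}\ge V$, some randomized strategy wins with probability at least $3/4$ using $q$ reported values. Then $Q(N,d,6\epsilon,B)=\tilde{\mathcal O}(Nq)$.*

## 3. A Subquadratic Method for Up-Concave Maximization

Fix $V$ and a prior as in Lemma 5. Let $\eta$ be the largest power of two not exceeding $\epsilon/d$. For each instance, choose a maximizer and round it up to a point $y\in\{\eta,2\eta,\dots,1\}^d$. Then $y$ is a random vector with $f(y)\ge V$, and every average of its possible values is within distance $\epsilon$ of $\mathcal X$.

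The strategy works in rounds. Within a round, expectations are conditional on the recorded history. Put

$$x=\mathbb Ey,\qquad \Sigma=\mathrm{Cov}(y),\qquad M=\Sigma+\eta^2\,\mathrm{Id},\qquad R^2=10d\ln(1+\eta^{-2}).$$

**Algorithm 1** (one round)

1. While the event $\|y-x\|_{M^{-1}}>R$ has positive probability, condition on its complement and recompute $x$ and $M$.
2. For each $j$, let $a_j$ be the largest power of two not exceeding any value of $x_j$ seen at this step so far. Set $o=y\wedge a$ and $r=\mathbb Eo$.
3. If querying $x$ wins with probability at least $1/2$, make that query. Otherwise run the experiment of Lemma 9.
4. Stop on a win. Otherwise condition on not having won and on the experiment's recorded observation, if any.

Note that $\eta\mathbf 1\le r\le a\le x$. For the analysis, imagine that in Step 1 a referee reveals whether the discarded event occurred, and *aborts* the run if it did. All conditional distributions are then true posteriors. The actual strategy agrees with the refereed run unless that run aborts.

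### 3.1 Outliers and the Search Path

**Lemma 6.** *The probability of ever aborting is at most $1/10$.*

**Proof** Let $\Psi(\Sigma)=\ln\det(\mathrm{Id}+\Sigma/\eta^2)$, and set this potential to zero when the run ends. The function $\Psi$ is concave and increasing, $\Psi(0)=0$, and initially $\Psi\le R^2/10$. By the law of total covariance, no observation increases its expectation.

Suppose Step 1 discards an event $E$ of probability $\pi$, and let $\Sigma'$ be the new covariance. With $\Sigma_E=\mathbb E[(y-x)(y-x)^T1_E]$ we have $(1-\pi)\Sigma'\preceq\Sigma-\Sigma_E$. Hence
$$(1-\pi)\Psi(\Sigma')\le\Psi(\Sigma-\Sigma_E)\le\Psi(\Sigma)-\mathrm{tr}(M^{-1}\Sigma_E)\le\Psi(\Sigma)-\pi R^2.$$
Summing the expected decreases proves the claim. ■

On the ray from $0$ to $x$, the overlap in (3) vanishes near the origin. We bend the ray so that part of the overlap on its second half is transferred to its first half.

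**Lemma 7.** *With $\tilde{\mathcal O}(1)$ values, one can either win by querying $x$, or obtain a label (early or late), a number $\hat A$, and access to a vector $g\ge0$ with $\langle g,r\rangle=1$, such that the following hold.*

*(i) If the label is early, $\langle g,y-x\rangle\ge\frac14$. If it is late, $\langle g,y-x\rangle\ge\frac12\langle g,o\rangle-\frac14$.*

*(ii) $\hat A$ is within a factor $2$ of $A=1+\eta\|g\|_1+\mathbb E_{y'}|\langle g,y'-x\rangle|$, where $y'$ is an independent copy of $y$.*

*(iii) At a cost of $\tilde{\mathcal O}(1)$ values each, one can draw vectors $\hat g\ge0$ with $\langle\hat g,r\rangle\le5$, and vectors $\tilde g$ with $\|\tilde g\|_M\le5R\hat A$. Given the instance and the preceding choices, these draws are independent with mean $g$.*

**Proof** If querying $x$ does not win, then $f(x)\le\alpha V-\epsilon$. Let $z(\theta)$ start at $0$ and move with velocity $v=x+r/4$ on $[0,\frac12]$ and $v=x-r/4$ on $[\frac12,1]$. Both velocities are non-negative, and $z(1)=x$.

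The function $\psi(\theta)=e^\theta(V-f(z(\theta)))$ satisfies $\psi(1)-\psi(0)\ge e\epsilon$. Bisect repeatedly, keeping the half with the larger increment. After $\mathcal O(\Lambda)$ steps we have a dyadic interval $[\theta-h,\theta]$, with $h\le c\epsilon/\sqrt d$, on which $\psi$ increases by at least $2\epsilon h$. The label records which half of $[0,1]$ contains this interval. Since $f(z(\cdot))$ is $2\sqrt d$-Lipschitz,
$$f(z(\theta))+\frac{f(z(\theta))-f(z(\theta)-hv)}h\le V-\frac{2\epsilon}e+\mathcal O(h\sqrt d)\le V-\frac\epsilon2.$$
Draw $z$ uniformly from $z(\theta)+[0,\zeta]^d$ with $\zeta=c\epsilon h/\sqrt d$. Concavity along $v$ gives $f(z)+\langle\nabla f(z),v\rangle\le V-\epsilon/4$. Combining this with (3),
$$\langle\nabla f(z),\,y-y\wedge z-v\rangle\ge\epsilon/4.$$
In particular $\langle\nabla f(z),r\rangle\ge\eta\epsilon/4$. Set $g=\nabla f(z)/\langle\nabla f(z),r\rangle$. In the early case, (i) follows from $y\wedge z\ge0$. In the late case $z\ge x/2$, so $y\wedge z\ge o/2$, and (i) follows again.

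Lemma 3 provides the values of linear forms at $g$. To obtain $\hat g$, apply Lemma 4 to $(g_jr_j)_j$ and divide coordinate $j$ by $r_j$.

For $\hat A$ and $\tilde g$, draw $D$ independent copies of $y-x$, each with weight $1/D$, and add the vectors $\eta e_j$, each with weight $1$. Denote these vectors by $w_k$ and their weights by $\omega_k$. Step 1 ensures $\|w_k\|_{M^{-1}}\le R$. Put $p_k=\omega_k\langle g,w_k\rangle$. For a large polynomial $D$, Hoeffding's inequality gives $1+\|p\|_1=A$ and $\sum_kp_kw_k=Mg$, up to negligible errors. Apply Lemma 4 to $p$ and set $\tilde g=M^{-1}\sum_k\hat p_kw_k$. Then $\|\tilde g\|_M\le R\|\hat p\|_1\le5R\hat A$. ■

### 3.2 Measures of Progress

Let $K_1=d^{1/7}$ and $K_2=d^{3/7}$. For $i=1,2$ define
$$Z_i=y\vee K_ia,\qquad U_{i,j}=y_j1\{y_j\le K_ia_j\},\qquad u_i=\mathbb E[U_i\mid Z_i],\qquad W_i=\mathbb E[y\mid Z_i]-x.$$
Thus $Z_i$ records the unusually large coordinates of $y$, and $U_i$ holds the rest. Since $Z_i$ determines $y-U_i$,
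$$y-x=W_i+U_i-u_i,\qquad 0\le U_i\le K_io. \tag{4}$$
Jensen's inequality and Step 1 give
$$\mathbb EW_i=0,\qquad \mathbb EW_iW_i^T\preceq M,\qquad \|W_i\|_{M^{-1}}\le R. \tag{5}$$

Write $\Delta(s,t)=(s-t)^2/(s+t)$, with $\Delta(0,0)=0$. The *gains* of an observation $O$ are $I_1=I(O;Z_1)$, $I_2=I(O;Z_2)$ and
$$J_0=\sum_j\frac{\mathbb E\,\Delta(\mathbb E[o_j\mid O],\,r_j)}{r_j},\qquad J_2=\sum_j\frac{\mathbb E\,\Delta(\mathbb E[U_{2,j}\mid Z_2,O],\,u_{2,j})}{r_j}.$$

**Lemma 8.** *Over the whole run, the expected sums of $I_1$, $I_2$, $J_0$ and $J_2$ are $\tilde{\mathcal O}(d/K_1)$, $\tilde{\mathcal O}(d/K_2)$, $\tilde{\mathcal O}(d)$ and $\tilde{\mathcal O}(dK_2)$, respectively.*

**Proof** Each $a_j$ is set $\mathcal O(\Lambda)$ times, and $x_j<2a_j$ at each such time. At that time $\mathbb P(y_j>K_ia_j)\le2/K_i$, so the new coordinate $Z_{i,j}$ has entropy $\mathcal O(\Lambda/K_i)$. These events add $\mathcal O(d\Lambda^2/K_i)$ in total to the posterior entropy of $Z_i$, counting its initial value. Observing $O$ lowers that entropy by $I_i$ in expectation, and other observations do not raise its expectation. This proves the first two bounds.

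For the other two, use $\Delta(s,t)\le2(s\ln(s/t)-s+t)$. It implies that every martingale $(m_t)$ in $[0,1]$ satisfies
$$\mathbb E\sum_t\Delta(m_{t+1},m_t)\le2\,\mathbb E[m_0\ln(1/m_0)]\le2\ln(1/\eta)\,\mathbb Em_0+2\eta. \tag{6}$$

Fix $j$. While $a_j$ is unchanged, let $b_j\ge\eta$ be the largest power of two not exceeding any value of $r_j$ since $a_j$ was set. An *epoch* is a maximal sequence of rounds with constant $(a_j,b_j)$. There are $\mathcal O(\Lambda^2)$ epochs. We have $r_j\ge b_j$ throughout an epoch, and $r_j<2b_j$ at its start.

Because $a$ never increases, the history together with the current $Z_2$ generates a filtration. Apply (6) to the conditional expectations of $U_{2,j}$ in this filtration, beginning at the start of an epoch. By (4), $\mathbb Em_0\le2K_2b_j$. So the epoch contributes $\mathcal O(K_2\Lambda)$ in expectation to the $j$-th terms of $J_2$. The same argument for $o_j$, using the history alone, gives $\mathcal O(\Lambda)$ for $J_0$. Sum over epochs and coordinates. ■

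The next lemma shows that at least one of the four gains is always available.

**Lemma 9.** *Suppose that querying $x$ wins with probability less than $1/2$. Then, for some integer $n\ge1$, an experiment using $\tilde{\mathcal O}(n)$ values produces an observation with*
$$J_0+K_2J_2+d\,I_1+dK_1^2I_2\ge\tilde\Omega(n). \tag{7}$$

**Proof** Run the procedure of Lemma 7. Let $T=C_1K_1\Lambda$, where $C_1$ is a large constant. Divide the event of not winning into four parts, according to the label and to whether $\hat A\le T$. One part $E$ has probability at least $1/8$, and its occurrence is observable. Outside $E$, set $g$ and its estimates to zero and set $\hat A=1$.

The cases below depend only on the posterior, so the strategy knows in advance which one applies. We take $n=1$ unless stated otherwise. Let $\mathbb P'$ and $\mathbb E'$ refer to the law in which $y$ is replaced by a copy independent of the experiment. For any bounded function $\psi$ of $(O,Z_i)$, the variational formula for relative entropy gives
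$$I_i\ge\mathbb E\psi-\ln\mathbb E'e^\psi. \tag{8}$$

*Case 1: $|\mathbb E\langle g,o-r\rangle|>1/100$.* Record $O=\hat g$. Put $r'=\mathbb E[o\mid O]$ and $\sigma=\mathbb E\sum_j\hat g_j|r_j'-r_j|$, so that $\sigma>1/100$. Since $\hat g_j\le5/r_j$, the Cauchy–Schwarz inequality gives
$$\sigma^2\le5J_0\,\mathbb E\langle\hat g,r+r'\rangle\le5J_0(10+\sigma).$$
Hence $J_0\ge c$.

In the remaining cases, $\mathbb E\langle g,r\rangle=\mathbb P(E)$ and Lemma 7(i) imply
$$\mathbb E\langle g,o\rangle\le2,\qquad \mathbb E\langle g,y-x\rangle\ge\tfrac1{32}-\tfrac1{200}>\tfrac1{40}. \tag{9}$$

*Case 2: $\mathbb E\langle g,U_2-u_2\rangle\ge1/80$.* Record $O=\hat g$ and put $u'=\mathbb E[U_2\mid Z_2,O]$. By (4) and (9),
$$\mathbb E\langle\hat g,u_2\rangle\le\mathbb E\langle\hat g,u'\rangle=\mathbb E\langle g,U_2\rangle\le2K_2.$$
The Cauchy–Schwarz inequality now gives $80^{-2}\le5J_2\cdot4K_2$. Hence $K_2J_2\ge c$.

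*Case 3: the previous cases fail, and $\hat A\le T$ on $E$.* By (4) and (9), $\mathbb E\langle g,W_2\rangle\ge1/80$. Record $O=\tilde g$ and put $\chi=\langle\tilde g,W_2\rangle/T$. From (5),
$$|\chi|\le5R^2,\qquad\mathbb E'\chi=0,\qquad\mathbb E'\chi^2\le25R^2,\qquad\mathbb E\chi\ge1/(80T).$$
Use (8) with $\psi=\chi/(4000TR^2)$, together with $e^t\le1+t+t^2$ for $|t|\le1$. This gives $I_2\ge c/(T^2R^2)$, so $dK_1^2I_2\ge\tilde\Omega(1)$.

*Case 4: Cases 1 and 2 fail, and $\hat A>T$ on $E$.* Put $\phi=\langle g,W_1\rangle/\hat A$ and $\chi=\langle\tilde g,W_1\rangle/\hat A$. Both are bounded by $5R^2$ in absolute value, and $\mathbb E'\chi^2\le25R^2$.

If $\mathbb E\chi^2\ge75R^2$, record $O=\tilde g/\hat A$. Then (8) with $\psi=\chi^2/(25R^4)$, together with $e^t\le1+2t$ on $[0,1]$, gives $I_1\ge R^{-2}$, which suffices. So assume $\mathbb E\chi^2<75R^2$.

We compare the negative part of $\phi$ under the two laws. Fix an outcome of the experiment in $E$. By (4), Lemma 7(ii) and $\eta\|g\|_1\le1$, the mean of $|\langle g,W_1\rangle|$ over an independent $y$ is at least $\hat A/2-2-2K_1\ge\hat A/4$. Since $W_1$ is centered,
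$$\mathbb E'\phi_-\ge\mathbb P(E)/8\ge1/64.$$
Under the true law, Lemma 7(i) and (4) give $\langle g,W_1\rangle\ge-\frac14-K_1\langle g,o\rangle$. By (9), $\mathbb E\phi_-\le3K_1/T$.

Now $\mathbb E'\p_-$ denotes nothing new: writing $\mathbb E'\phi_-=\int_0^{5R^2}\mathbb P'(\phi\le-s)\,ds$, we find $s\in[1/128,5R^2]$ with
$$\mathbb P'(\phi\le-s)\ge\pi:=c_1/(s\Lambda),$$
where $c_1$ does not depend on $C_1$. For $C_1\ge48/c_1$, Markov's inequality gives $\mathbb P(\phi\le-s/2)\le\pi/8$.

Record the average $O$ of $n=\lceil CR^2\Lambda/s\rceil$ draws of $\tilde g/\hat A$. By Chebyshev's inequ's bound on the variance of an average, $\langle O,W_1\rangle$ is within $s/4$ of $\phi$ except with probability $1200R^2/(ns^2)\le\pi/8$, under either law. The event $\langle O,W_1\rangle\le-3s/4$ therefore has probability at least $7\pi/8$ under $\mathbb P'$ and at most $\pi/4$ under $\mathbb P$. Relative entropy dominates squared Hellinger distance, so
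$$I_1\ge\big(\sqrt{7\pi/8}-\sqrt{\pi/4}\big)^2\ge\pi/6\ge cn/(R^2\Lambda^2).$$
The last step uses $s\le5R^2$. Thus $dI_1\ge\tilde\Omega(n)$. ■

### 3.3 Approximation Analysis

**Theorem 10.** *There is an absolute constant $C$ such that, for all $N,d\ge1$, $0<\epsilon\le1/2$ and $B\ge C\ln(2d/\epsilon)$,*
$$Q(N,d,\epsilon,B)\le C\,Nd^{13/7}\ln^C(2d/\epsilon).$$

**Proof** The expected number of rounds with winning probability at least $1/2$ is at most $2$. By Lemmas 8 and 9, the expected cost of all other rounds is
$$\tilde{\mathcal O}\left(d+dK_2^2+\frac{d^2}{K_1}+\frac{d^2K_1^2}{K_2}\right)=\tilde{\mathcal O}(d^{13/7}).$$
Stop after ten times the expected total cost. By Markov's inequality and Lemma 6, the strategy wins with probability at least $4/5$. Apply Lemma 5 and rescale $\epsilon$. ■

## 4. A Lower Bound for a Single Up-Concave Function

In this section $\Lambda=\ln d$, and asymptotic notation refers to $d\to\infty$, uniformly in $B$.

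The hard function is a minimum of $k$ pieces. Each piece has random coefficients, slightly biased toward a hidden sparse set. Auxiliary coordinates let the optimum equalize the pieces, so only their average bias matters. A symmetry gap then forces the algorithm to find this bias in order to reach the ratio $\alpha$.

### 4.1 An Auxiliary Function

For $u,t\ge0$ and $0\le\tau\le1/4$, define
$$G(u,t,\tau)=1-\max_{0\le\gamma\le1}\ \exp\!\big(-2\tau-e^{2\tau}(u+\gamma\tau)\big)\,\big(e^{-2\tau}+\gamma\tau-t\big)_+ .$$

**Lemma 11.** *The function $G$ is non-decreasing, up-concave and $\mathcal O(1)$-Lipschitz. It satisfies $1-e^{-u-t}\le G\le1$, and $G=1$ when $t\ge1$. When $t\le\tau$,*
$$G(u,t,\tau)=1-\exp\big(-4\tau-e^{2\tau}(u+t)\big). \tag{10}$$

**Proof** Fix $\gamma$, and write $\lambda=e^{2\tau}$, $z=u+\gamma\tau$ and $W=2\tau+\lambda z$. Along a non-negative direction,
$$\dot W=2\dot\tau+2\lambda z\dot\tau+\lambda\dot z\ge0,\qquad\ddot W=4\lambda z\dot\tau^2+4\lambda\dot\tau\dot z\le\dot W^2.$$
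So $e^{-W}$ is non-increasing and convex in that direction. The second factor has the same properties, because $2e^{-2\tau}>1$. Products of non-negative functions with these properties retain them, as do maxima. This proves monotonicity and up-concavity. The Lipschitz bound holds because $ze^{-z}$ is bounded.

Since $e^{-2\tau}+\gamma\tau\le1$, we have $0\le1-G\le e^{-u}(1-t)_+$, which gives the next two claims. Finally, for $b=\gamma\tau$,
$$e^{-\lambda b}(\lambda^{-1}+b-t)_+\le\lambda^{-1}e^{-\lambda t},$$
with equality at $b=t$. This proves (10). ■

### 4.2 The Hard Instances

Set
$$n=\lfloor d/2\rfloor,\qquad\delta=n^{-2/5},\qquad\rho=\Lambda\delta,\qquad m=\delta n,\qquad k=\lfloor n^{4/5}/\Lambda^4\rfloor,$$
$$\ell=\lfloor n/k\rfloor,\qquad w=\Lambda/\sqrt m,\qquad\beta=\delta/w,\qquad\nu=1+w+\rho/3,\qquad\kappa=k\rho^2m/32.$$
We will use
$$k\rho^2\le\Lambda^{-2},\qquad \frac{w}{\beta\ell}=\mathcal O\Big(\frac{\delta}{\Lambda^2}\Big),\qquad\delta\le\beta\le n^{-1/10},\qquad\kappa\ge\sqrt d. \tag{11}$$

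Write $x=(x^0,x^1,\dots,x^k)$, where $x^0\in\mathbb R^n$ and $x^l\in\mathbb R^\ell$ for $l\ge1$, and ignore any remaining coordinates. Obtain $\bar x$ by truncating the entries of $x^0$ at $2/m$ and the other entries at $4w/(\beta\ell)$.

The hidden data are sets $S\subseteq[n]$ and $S_1,\dots,S_k\subseteq[\ell]$, and vectors $b_1,\dots,b_k\in\{\pm1\}^n$. Each $S_l$ contains each element independently with probability $\beta$, independently of all other data. Given $S$, the signs $b_{lj}$ are independent with mean $\rho1\{j\in S\}$. The law of $S$ is specified below. Define
$$s_l(x)=\frac1\nu\Big(\sum_{j}\big(1+\tfrac12b_{lj}\big)\bar x^0_j+\|\bar x^l\|_1\Big),\qquad t_l(x)=\frac1\nu\Big(\sum_{j\in S}\big(1+\tfrac12b_{lj}\big)\bar x^0_j+\sum_{j\in S_l}\bar x^l_j\Big),$$
$$\bar\tau_l(x)=2\delta+6\delta\|\bar x^0\|_1+2\beta\|\bar x^l\|_1,\qquad\tau_l=\min\{\bar\tau_l,1/4\}.$$
The objective $F$ and a comparison function $F_0$ are
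$$F=\min_l\min\big\{1-\tfrac1d,\ G(s_l-t_l,t_l,\tau_l)\big\},\qquad F_0=\min_l\min\big\{1-\tfrac1d,\ 1-e^{-4\tau_l-e^{2\tau_l}s_l}\big\}.$$
By Lemmas 2 and 11, $F$ is non-negative, non-decreasing, up-concave and $\mathcal O(\sqrt d)$-Lipschitz. So $f=F/d$ is admissible for large $d$.

Call $x$ *quiet* if $t_l(x)\le\bar\tau_l(x)$ for every $l$. At a quiet point, $F=F_0$. Indeed, (10) applies to each piece with $\bar\tau_l\le1/4$. For any other piece, $s_l\ge c/\beta\ge\Lambda$, so both versions of it equal $1-1/d$.

Consider a deterministic algorithm making
$$q\le d^{9/5}/(B\Lambda^6) \tag{12}$$
queries to $f_0=F_0/d$. Each answer can be found by $B$ comparisons with thresholds. For each comparison, note the first piece lying below the threshold, or note that there is none. The *record* $\Pi$ consists of the queries, these notes, and the output rounded to mesh $d^{-3}$. It has three properties.

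- It has entropy at most $qB\ln(k+1)$.
- The signs consistent with it form a product set $A_1\times\dots\times A_k$ that depends on $\Pi$ alone, because piece $l$ of $F_0$ involves only $b_l$.
- Over all algorithms, there are at most $e^{d^3}$ records.

Say that $\Pi$ *exposes* $S$ if one of its points satisfies $\sum_{j\in S}\bar x_j^0>4\delta\|\bar x^0\|_1+\delta/2$. We first study the *product model*, in which $S$ contains each element independently with probability $\delta$.

**Lemma 12.** *In the product model, $\Pi$ exposes $S$ with probability $o(1)$, and $I(S;\Pi)=o(\kappa)$.*

**Proof** The likelihood ratio of column $j$ for $j\in S$ against $j\notin S$ is $L_j=\prod_l(1+\rho b_{lj})\le\exp(\rho\sum_lb_{lj})$. By (11) and Hoeffding's inequality, $L_j>2$ has probability at most $e^{-\Lambda^2/6}$ under either hypothesis.

Condition on all the signs, and suppose every $L_j\le2$. The record is then fixed, and the events $j\in S$ are independent with probabilities at most $2\delta$. A sum $Y$ of independent variables in $[0,h]$ obeys the Chernoff bound
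$$\mathbb P(Y>2\mathbb EY+t)\le e^{-t/h}. \tag{13}$$
Each recorded point therefore exposes $S$ with probability at most $e^{-\delta m/4}$. Since $\delta m=n^{1/5}$, a union bound proves the first claim.

For the second claim, let $\xi_j=1\{j\in S\}$. Fix $j$ and $\xi_{-j}$, and let $P_0,P_1$ be the laws of $\Pi$ for $\xi_j=0,1$. The product structure gives
$$\frac{P_1(\Pi)}{P_0(\Pi)}=\prod_lv_l,\qquad v_l=1+\rho\mu_{lj},\qquad\mu_{lj}=\mathbb E_0[b_{lj}\mid b_l\in A_l].$$
Dividing $P_1$ by $v_l$ gives the law of $\Pi$ when the bias of the single sign $b_{lj}$ is removed. Hence $\mathbb E_1v_l^{-1}=1$. From $\ln v\le(1-v^{-1})+(v-1)^2/v$ we obtain
$$\mathrm{KL}(P_1\|P_0)\le2\rho^2\,\mathbb E_1\sum_l\mu_{lj}^2\le4\rho^2\,\mathbb E_0\sum_l\mu_{lj}^2+2e^{-\Lambda^2/6}.$$
The second inequality splits according to whether $L_j\le2$.

Now average over $\xi_{-j}$. Since $\mathbb P(\xi_j=0)\ge1/2$, Pinsker's inequality bounds the average of $\mathbb E_0\mu_{lj}^2$ by $4I(b_{lj};\Pi\mid S)$. The signs are independent given $S$, so these mutual informations sum to at most $H(\Pi)$. The $\xi_j$ are also independent, and $I(\xi_j;\Pi\mid\xi_{-j})\le\delta\,\mathbb E\,\mathrm{KL}(P_1\|P_0)$. Therefore
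$$I(S;\Pi)\le\sum_jI(\xi_j;\Pi\mid\xi_{-j})\le16\delta\rho^2qB\ln(k+1)+o(1).$$
By (12), $qB\ln(k+1)=o(kn)$, while $\kappa=\delta\rho^2kn/32$. ■

The feasible set will allow only a small family of supports. We choose this family so that it behaves like the product model against every algorithm.

**Lemma 13.** *There is a list $\mathcal C$ of $\lceil e^\kappa\rceil$ subsets of $[n]$ with the following property. If $S$ is uniform in $\mathcal C$, then $|S|\ge m/2$ with probability $1-o(1)$, and the record of every algorithm satisfying (12) exposes $S$ with probability $o(1)$.*

**Proof** For a record $\Pi$, let $\bar P(\Pi)$ be the probability of its set $A_1\times\dots\times A_k$ in the product model. Let $L_\Pi(S)$ be the probability of that set given $S$, divided by $\bar P(\Pi)$. Define
$$h_\Pi(S)=L_\Pi(S)\,1\{L_\Pi(S)\le e^{\kappa/4}\text{ and }\Pi\text{ does not expose }S\}.$$
Draw the members of $\mathcal C$ independently from the product model. By Hoeffding's inequality, the average of $h_\Pi$ over $\mathcal C$ is within $1/d$ of its mean, except with probability $2\exp(-2e^{\kappa/2}/d^2)$. By (11), we can fix $\mathcal C$ so that this holds for all of the at most $e^{d^3}$ records, and so that all but a fraction $o(1)$ of its members have size at least $m/2$.

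For any algorithm, multiply these estimates by $\bar P(\Pi)$ and sum over its possible records. The probability of no exposure under $\mathcal C$ is then at least
$$\mathbb P_{\rm product}\big(\ln L_\Pi(S)\le\kappa/4\text{ and no exposure}\big)-1/d.$$
The variable $\ln L_\Pi(S)$ has mean $I(S;\Pi)$, and its negative part has mean at most $1$. Markov's inequality and Lemma 12 show that the displayed quantity is $1-o(1)$. ■

### 4.3 Complexity Analysis

**Theorem 14.** *For large $d$ and any $B\ge1$, there are a polytope $\mathcal X\subseteq[0,1]^d$ and a distribution on non-decreasing, up-concave, $1$-Lipschitz functions $f:[0,1]^d\to[0,1]$ with the following property. Every algorithm making at most $d^{9/5}/(B\ln^6d)$ $B$-bit queries returns $x\in\mathcal X$ with $f(x)\ge\alpha\,\mathrm{OPT}-d^{-2}$ with probability $o(1)$.*

**Proof** Take $S$ uniform in $\mathcal C$, $f=F/d$, and
$$\mathcal X=\Big\{x\in[0,1]^d:\ x^0\in\mathrm{conv}\big\{\mathbf 1_T/|T|:T\in\mathcal C,\ |T|\ge m/2\big\},\ \ \sum_{l\ge1}\|x^l\|_1\le kw\Big\}.$$
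It suffices to consider deterministic algorithms.

*The optimum.* Put $D_l=\langle b_l,\mathbf 1_S\rangle/(2|S|)$, and let $\bar D$ be the average of the $D_l$. By Hoeffding's and Chernoff's inequalities, with probability $1-o(1)$ we have
$$|S|\ge m/2,\qquad \bar D\ge\rho/3,\qquad |S_l|\ge\beta\ell/2\ \text{ and }\ |D_l-\rho/2|\le w/2\ \text{ for all }l.$$
Choose $x^0=\mathbf 1_S/|S|$ and $x^l=(w+\bar D-D_l)\mathbf 1_{S_l}/|S_l|$. This point is feasible, is unaffected by truncation, and has $t_l=(1+w+\bar D)/\nu\ge1$ for all $l$. Hence $\max_{\mathcal X}F=1-1/d$.

*The algorithm sees only $f_0$.* Run the algorithm on $f_0$. By Lemma 13, its record does not expose $S$, with probability $1-o(1)$. The run is independent of the sets $S_l$. By (11) and (13), with probability $1-o(1)$, all its queries and its output satisfy
$$\sum_{j\in S_l}\bar x^l_j\le2\beta\|\bar x^l\|_1+\delta\qquad\text{for every }l.$$
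Since $1+b_{lj}/2\le3/2$, all these points are quiet. The rounding of the output changes the estimate by only $o(\delta)$. The runs on $f$ and $f_0$ therefore coincide.

*No quiet feasible point is good enough.* Let $\bar b$ be the average of the $b_l$. Given $S$, each $T$ with $|T|\ge m/2$ satisfies $\langle\bar b-\rho\mathbf 1_S,\mathbf 1_T\rangle\le\rho|T|/2$, except with probability $e^{-km\rho^2/16}=e^{-2\kappa}$. So this holds for all such $T\in\mathcal C$ with probability $1-o(1)$.

Let $x\in\mathcal X$ be quiet. Then $\bar x^0=x^0$, and $\frac1k\sum_l\bar\tau_l(x)\le10\delta$. Consequently $\langle\mathbf 1_S,x^0\rangle=\mathcal O(\delta)$ and $\langle\bar b,x^0\rangle\le\rho/2+o(\rho)$. It follows that
$$\frac1k\sum_l(s_l+6\tau_l)\le\frac{1+w+\rho/4+o(\rho)}{1+w+\rho/3}+60\delta\le1-\frac\rho{13}. \tag{14}$$
If $x$ met the guarantee, then $F_0(x)=F(x)\ge\alpha-2/d$. Every $l$ would satisfy $4\tau_l+e^{2\tau_l}s_l\ge1-\mathcal O(1/d)$, and hence $s_l+6\tau_l\ge1-\mathcal O(1/d)$. This contradicts (14). ■

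## 5. Application to Finite Sums

We now hide a function inside one of $N$ components, using Lipschitz masks that sum to zero. The masks must act at every scale, since an algorithm can compare values at nearby points.

**Theorem 15.** *Let $N\ge2$, and let $\mathcal A$ be a randomized algorithm making at most $Q$ $B$-bit queries to $N$ components. Suppose that*
$$0<\lambda\le1/(2N),\qquad 10^4\lambda QNd^2(B+1)^2\le1.$$
*There is an algorithm $\mathcal A'$ making at most $20Q/N$ $B$-bit queries to a single function, with the following property. Let $f:[0,1]^d\to[0,1]$ be $1$-Lipschitz, and let $\mathcal Y$ be a set of outputs. Suppose that $\mathcal A$ returns a point of $\mathcal Y$ with probability at least $2/3$ whenever its components are $1$-Lipschitz with average $\lambda f$. Then $\mathcal A'$, run on $f$, returns a point of $\mathcal Y$ with probability at least $3/5$.*

**Proof** For $s=0,\dots,B$, triangulate the cube by the hyperplanes $x_j\in2^{-s}\mathbb Z$ and $x_j-x_{j'}\in2^{-s}\mathbb Z$. These are the nested Kuhn triangulations, with vertex sets $\mathcal G_s$. Let $\varphi_{s,v}$ be the piecewise linear hat function of the vertex $v$ at level $s$. At any point, at most $d+1$ hats of each level are nonzero.

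Telescoping the successive interpolants of $f$ gives
$$f=\sum_{s,v}c_{s,v}\varphi_{s,v}\quad\text{on }\mathcal G_B,\qquad|c_{s,v}|\le2^{1-s}\sqrt d.$$
Let $\xi_{i,s,v}$ be independent and uniform in $[-\sigma_s,\sigma_s]$, where $\sigma_s=2^{-s}/(8\sqrt d(B+1))$, and put $\Xi_i=\sum_{s,v}\xi_{i,s,v}\varphi_{s,v}$. On each simplex, a partial derivative of level $s$ is $2^s$ times a difference of two coefficients. Thus $\Xi_i$ is $\frac14$-Lipschitz.

For an *owner* $p\in[N]$, define
$$f_i^{(p)}=\Xi_i-\Xi_{i+1}+N\lambda f\cdot1\{i=p\},\qquad\Xi_{N+1}=\Xi_1.$$
These components are $1$-Lipschitz and have average $\lambda f$.

*The owner is hidden.* On $\mathcal G_B$, the components with owner $p$ equal those with owner $N$ after $\xi_{i,s,v}$ is replaced by $\xi_{i,s,v}-N\lambda c_{s,v}$ for all $p<i\le N$. This shift changes the law of one coefficient by at most $8N\lambda d(B+1)$ in total variation. Each query involves at most $2(d+1)(B+1)$ coefficients. Couple the coefficients as they are first used. The transcripts for owners $p$ and $N$ then differ with probability at most $32QN\lambda d^2(B+1)^2<0.004$.

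Choose $p$ uniformly. In the run with owner $N$, which is independent of $p$, component $p$ receives more than $20Q/N$ queries with probability at most $0.05$. In the run with owner $p$, this probability is therefore at most $0.054$.

*The simulation.* The algorithm $\mathcal A'$ draws $p$ and the masks, and runs $\mathcal A$. It queries $f$ only when component $p$ is requested, and stops if its budget would be exceeded.

Using the rounded value of $f(x)$ changes an answer only if $f_p^{(p)}(x)$ is within $N\lambda2^{-B}$ of a multiple of $2^{-B}$. When any component is first queried at $x$, the coefficient $\xi_{p,B,x}$ has not yet been used. So this event has conditional probability at most $4N\lambda2^{-B}/(2\sigma_B)=16N\lambda\sqrt d(B+1)$. Over all queries it has probability less than $0.002$. The success probability of $\mathcal A'$ is at least $2/3-0.056>3/5$. ■

**Corollary 16.** *For all sufficiently large $d$, all $N,B\ge1$ and $\epsilon\le1/(BN^2d^6)$,*
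$$Q(N,d,\epsilon,B)>\frac{Nd^{9/5}}{20B\ln^6d}.$$

**Proof** For $N=1$, use Theorem 14. For $N\ge2$, suppose that the displayed budget suffices. Then $\lambda=1/(BN^2d^4)$ satisfies the conditions of Theorem 15. The resulting algorithm reaches $\alpha\,\mathrm{OPT}-\epsilon/\lambda$ for one function with probability at least $3/5$. Since $\epsilon/\lambda\le d^{-2}$, this contradicts Theorem 14. ■

**Corollary 17.** *Let $d$ be large and $\epsilon\le10^{-8}/(B^2N^2d^7)$. Maximizing a concave average of $N$ $1$-Lipschitz functions on $[0,1]^d$ to additive error $\epsilon$, with probability at least $2/3$, requires $\Omega(Nd^2)$ $B$-bit queries.*

**Proof** We use Theorem 2.1 of Dorn et al. (2026) with $L=R=1$. It concerns convex functions $\phi$ on $\mathbb R^d$ with $1$-Lipschitz gradient and a minimizer in the unit ball. It states that a randomized algorithm needs at least $d^2/4096$ exact values to reach error $1/(32d^2)$ with probability $2/3$.

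The function $f(x)=\frac12-(\phi(2x-\mathbf 1)-\phi(0))/(8d)$ is concave and $1$-Lipschitz on the cube, with values in $[0,1]$. Suppose that $Q\le Nd^2$ component queries suffice. Apply Theorem 15 with $\lambda=1/(4\cdot10^4B^2N^2d^4)$, or use the algorithm directly if $N=1$. With probability at least $3/5$, the error in $\phi$ is at most $8d\epsilon/\lambda\le1/(32d^2)$. Run this twice and keep the better point. Then $40Q/N+3\ge d^2/4096$. ■

**Remark 18.** Up to logarithmic factors, Corollary 17 matches the cost of applying the method of Lee et al. (2018) to the full average. Both corollaries rely on the absence of any concavity assumption on individual components, as in problem (45) of Lian et al. (2024). They do not conflict with the $N^{2/3}$ dependence obtained there, because that bound is polynomial in $1/\epsilon$.

## 6. Conclusion

Consider sufficiently small inverse-polynomial error and logarithmic precision. In this regime, the ratio $1-e^{-1}$ for monotone up-concave finite sums costs between $Nd^{9/5}$ and $Nd^{13/7}$ function values, up to logarithmic factors. The dependence on $N$ is linear, and the dependence on $d$ is strictly between linear and quadratic.

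The exact exponent of $d$ is not determined here, and the upper bound does not supply a polynomial-time method. The lower bounds for the ratio $1-e^{-1}$ use finite precision, the success criterion (2), and a polytope with superpolynomially many vertices. We leave open whether they extend to exact real values, to guarantees in expectation, or to smooth DR-submodular objectives.

## Appendix A. Proofs of the Lemmas in Section 2

**Proof of Lemma 2.** Monotonicity is clear. If $x\le x'$, then $s(x)\le s(x')$. For $t\in[0,1]$,
$$F\big(s(tx+(1-t)x')\big)\ge F\big(ts(x)+(1-t)s(x')\big)\ge tF(s(x))+(1-t)F(s(x')).\qquad■$$

**Proof of Lemma 3.** By Rademacher's theorem, $f$ is almost surely differentiable at $z$ and at $z+hv$. By up-concavity, the difference quotient lies between $\langle\nabla f(z+hv),v\rangle$ and $\langle\nabla f(z),v\rangle$. Both are bounded by $\|v\|$ in absolute value. The laws of $z$ and $z+hv$ are within total variation distance $h\|v\|_1/\zeta$, which bounds the difference of their expectations as claimed. ■

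**Proof of Lemma 4.** Pad $D$ to a power of two, and arrange the coordinates as the leaves of a binary tree. Give a node with leaf set $I$ the mass $m_I=|I|/D+\sum_{k\in I}|p_k|$. The root has mass $1+\|p\|_1$.

For independent standard Cauchy variables $\gamma_k$, the sum $\sum_{k\in I}\gamma_kp_k$ is Cauchy with scale $\sum_{k\in I}|p_k|$. The median absolute value of $\mathcal O(\Lambda^3)$ such sums therefore yields $m_I$ within relative error $1/(10\log_2(2D))$, except with negligible probability. Draw these forms in advance for every node, and add the coordinate forms to the list. Outside an event of negligible probability, all the estimates are accurate and all the coefficients are polynomial.

Descend from the root, choosing each child in proportion to its estimated mass. Leaf $k$ is reached with a known probability $\pi_k\ge m_{\{k\}}/(2m_{\rm root})$. Query $p_k$ and return $\hat p=p_ke_k/\pi_k$. This vector has the stated mean and norm. Every mass is at least $1/D$, so negligible errors in the answers have a negligible effect. ■

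**Proof of Lemma 5.** The query grid and the set of possible answers are finite. There are thus finitely many deterministic strategies with $q$ queries, and the instances induce finitely many patterns of wins and losses on them. By the minimax theorem, one randomized strategy wins with probability at least $3/4$ on every instance with $\mathrm{OPT}\ge V$.

Winning is observable, so $\mathcal O(\Lambda)$ repetitions make failure negligible. Binary search over the multiples of $\epsilon$ then finds a target $V\ge\mathrm{OPT}-\epsilon$ together with a winning point, the target $0$ being trivial. The projection of that point onto $\mathcal X$ has value at least $\alpha V-4\epsilon-2^{1-B}\ge\alpha\,\mathrm{OPT}-6\epsilon$. Each reported value costs $N$ component queries. ■
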